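# Sharp Minimax Rates for Robust Transfer Learning with Subsampling, Loss by Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the worst-case excess risk over a Wasserstein ball of radius $\rho$ when $n$ target observations are supplemented by $r$ labels from a massive source dataset. Wang and Wong (2026) give $n^{-1/2}+\rho$ as the minimax rate for this criterion. We show that the true rate is faster, and we identify it locally for each loss with bounded derivatives. The answer is explicit in the radius, the source-target distance, the confidence level, and the sample sizes, for $r$ up to order $n^2$. It is governed by a family of convex sets that record how far transport can displace the score. A one-step estimator attains the rate by averaging a Lipschitz envelope of the score over the pooled data and correcting the gap on the target. The matching lower bound holds for every sequential subsampling scheme. Under moment conditions and for an arbitrary source, we obtain the rate $n^{-1}+\sqrt{\rho/n}$ whenever the risks are uniformly smooth over the ball, with further gains when the source is close. We also prove asymptotic normality at the pooled rate $\sqrt{n+r}$, and show that an unknown source-target distance costs an iterated logarithm that cannot in general be avoided.

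**Keywords:** Debiasing, Distributional robustness, Minimax rate, Subsampling, Transfer learning

## 1. Introduction

Many learning problems offer a small sample from the population of interest and a very large sample from a related one. Only part of the large sample can be processed or labeled. The two populations differ, and the target may drift again after training. A statistical theory for this setting should say how the subsampling budget, the source-target distance, and the later drift jointly limit accuracy.

Work on optimal subsampling addresses the budget when there is a single population (Ma et al., 2015; Wang et al., 2018). Wang and Wong (2026) bring subsampling into transfer learning by combining inverse probability weighting with a Newton step on the target. Their Theorem 4.4 bounds the worst-case excess risk over a Wasserstein ball by $O_p(n^{-1/2}+\rho)$ plus an optimization error, and states that this order is minimax. Their Theorem 4.1 gives asymptotic normality at rate $\sqrt n$, provided that the fused source-target estimator is consistent. Neither rate improves with the amount or the quality of source data.

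Minimax theory for transfer usually measures that quality by a bound $b$ on the distance between the source and target parameters. The optimal estimation error is then $(n+r)^{-1/2}+\min(n^{-1/2},b)$; see Chen et al. (2021) and Chakraborty and Maity (2026, Theorem 2). Hanneke and Kpotufe (2024) compare source and target excess risks instead. For convex problems, their moduli give the rate of the better single sample. Rates that beat both samples are known in nonparametric regression with singular designs or known links (Zhou and Yang, 2025; Xiang et al., 2026). In the Wasserstein literature, Chao and Dobriban (2023) study estimation from a perturbed sample, and Kimura and Tamano (2026) calibrate borrowing weights for tests and intervals. Fiechtner and Blanchet (2025) and Nietert and Kuhn (2026) study regret against the optimum of the perturbed law, which is a different benchmark. To our knowledge, the minimax rate for the criterion of Wang and Wong has not been determined.

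We determine it separately for each smooth loss. Let $K(t)$ be the convex hull of the differences of the score at two points, discounted when the points are more than $t$ apart. Let $w(t)$ be the radius of $K(t)$, and let $H$ be the target Hessian. If the source is within Wasserstein distance $h$ of the target, the rate at a fixed confidence level is

$$
\frac1{n+r}+\frac{w(h\sqrt n)^2}{n}+\frac{w(\rho)}{\sqrt{n+r}}+\frac1{\sqrt n}\sup_{a\in K(h\sqrt n),\,b\in K(\rho)}a^\top H^{-1}b .
$$

For a loss that is Lipschitz in the data, $w(t)\lesssim\sqrt t$. The rate is then at most $e^2+e\sqrt\rho$, where

$$
e=(n+r)^{-1/2}+\min\big(n^{-1/2},\,h^{1/2}n^{-1/4}\big),
$$

and some losses attain this order. At the radius $\rho=n^{-1/d}$ used by Wang and Wong, with $d\ge2$, their bound $n^{-1/d}$ becomes $n^{-1/2-1/(2d)}$ even for a useless source. When the source is close and the score is not Lipschitz, the estimation error can be polynomially smaller than the bound based on parameter distance. This happens even for least squares.

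The construction combines established ideas. Splitting a function into a Lipschitz part and a small remainder is the $K$-functional of approximation theory (DeVore and Lorentz, 1993). Its use to balance bias and variance follows the modulus of continuity approach of Donoho and Liu (1991) and Donoho (1994). The envelope is the transform in the dual of Wasserstein robust optimization (Blanchet and Murthy, 2019), applied here to the score. Correcting a surrogate on a trusted sample is the control-variate device used in prediction-powered inference (Angelopoulos et al., 2023). We also use Le Cam's discretized one-step estimator (van der Vaart, 1998, Section 5.7) and the adaptation methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). Our contribution is the rate, the estimator that attains it, and a lower bound that applies to any given smooth loss.

Section 2 sets up the problem and the debiased score, and Section 3 gives the algorithms. Section 4 states the theorems, Section 5 evaluates the rate in examples, and Section 6 discusses limitations. The proofs are in the appendices.

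## 2. Debiased Transfer by Splitting the Score

This section defines the sampling model and the robust criterion, and then constructs the gradient estimator on which the method rests.

### 2.1 Transfer Learning under a Label Budget

Observations $z=(x,y)$ lie in $\mathcal Z=\mathcal X\times\mathcal Y$, which carries a metric $c$. Let $W(P,Q)$ be the infimum of $\mathbb E\,c(Z,Z')$ over couplings of $P$ and $Q$. We observe $n$ points from a target law $P_T$. A pool of $n_S$ points comes from a source law $P_S$ with $W(P_S,P_T)\le h$. The value $h=\infty$ leaves the source unrestricted.

For a loss $\ell_\theta(z)$ with $\theta\in\Theta\subset\mathbb R^p$, write $Pg=\int g\,dP$, $R_P(\theta)=P\ell_\theta$, and $\psi_\theta=\nabla_\theta\ell_\theta$. Let $\theta^\star$ minimize $R_T=R_{P_T}$, and put $H=\nabla^2R_T(\theta^\star)$. The criterion in Theorem 4.4 of Wang and Wong (2026) is

$$
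\mathcal E_\rho(\theta;P_T)=\sup_{Q:\,W(Q,P_T)\le\rho}\big\{R_Q(\theta)-R_Q(\theta^\star)\big\}. \tag{2.1}
$$

A *procedure with budget $r$* sees the target sample and all source covariates. It requests at most $r$ source labels and returns a point of $\Theta$. Each request may be randomized and may depend on everything seen so far. A procedure that inspects all labels has budget $n_S$.

Our estimators draw $r$ source points uniformly without replacement, so all inverse probability weights are equal. Let $\hat P_T$ be the empirical law of the target sample, and let $\hat P_N$ be that of the $N=n+r$ pooled points. For a failure probability $\delta$, put

$$
L=\log(1/\delta),\qquad \varepsilon=\sqrt{L/n},\qquad \varepsilon_N=\sqrt{L/N}.
$$

### 2.2 Score Displacement Sets

For $t\in[0,\infty]$, define

$$
K_\theta(t)=\overline{\operatorname{conv}}\Big\{\big(\psi_\theta(z)-\psi_\theta(z')\big)\min\big(1,t/c(z,z')\big):\ z\ne z'\Big\}. \tag{2.2}
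$$

We call the vectors inside the braces *generators*. For a bounded score, $K_\theta(t)$ is compact, convex, and symmetric, and it depends only on the loss and the metric. Write $K(t)=K_{\theta^\star}(t)$ and

$$
w(t)=\max_{a\in K(t)}\|a\|,\qquad \Gamma(t,\rho)=\max_{a\in K(t),\,b\in K(\rho)}a^\top H^{-1}b .
$$

The rates for the parameter and for the robust criterion will be

$$
e=\varepsilon_N+\varepsilon\,w(h/\varepsilon),\qquad
\mathcal R_\rho(P_T)=e^2+\varepsilon_N\,w(\rho)+\varepsilon\,\Gamma(h/\varepsilon,\rho). \tag{2.3}
$$

### 2.3 The Debiased Score

Fix $\theta$ and $t\in(0,\infty]$. By the theorem of John (1948), there is a centered, possibly degenerate ellipsoid $E$ with $E\subset K_\theta(t)\subset\sqrt p\,E$. Let $v_1,\dots,v_p$ be an orthonormal basis of principal axes of $E$. Put $\varphi_i=v_i^\top\psi_\theta$ and $s_i=\max_{a\in K_\theta(t)}v_i^\top a$, and define the envelopes

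$$
f_i(z)=\sup_{z'}\big\{\varphi_i(z')-(s_i/t)\,c(z,z')\big\}. \tag{2.4}
$$

We estimate $\nabla R_T(\theta)$ by

$$
\hat g_t(\theta)=\sum_{i=1}^p v_i\big\{\hat P_Nf_i+\hat P_T(\varphi_i-f_i)\big\}. \tag{2.5}
$$

Replacing $\varphi_i$ by $f_i$ limits the bias from the source to $hs_i/t$. The target term removes the bias caused by this replacement, at a sampling cost of order $\varepsilon s_i$. The two costs balance at $t=h/\varepsilon$. At $t=\infty$ the envelopes are constant and $\hat g_\infty(\theta)=\hat P_T\psi_\theta$.

## 3. One-Step Algorithms for Robust Transfer

Let $\Theta_n$ be a maximal $n^{-1/2}$-separated subset of $\Theta$, and let $\mathbb B$ be the Euclidean unit ball. Rounding the pilot estimator to $\Theta_n$ lets us reuse the target sample without splitting it.

**Algorithm 1** (known bound $h$)

1. Minimize $\hat P_T\ell_\theta$ over $\Theta$, and let $\tilde\theta$ be a point of $\Theta_n$ nearest to the minimizer.
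2. Compute $\hat H=\hat P_T\nabla^2\ell_{\tilde\theta}$ and $\hat g=\hat g_{h/\varepsilon}(\tilde\theta)$.
3. Return $\hat\theta=\tilde\theta-\hat H^{-1}\hat g$. If this is undefined or lies outside $\Theta$, return $\tilde\theta$.

When $h$ is unknown, we compare several values of $t$. Fix an integer $J\ge0$ and a constant $A$. Put $L'=L+\log(J+2)$ and $\varepsilon'=\sqrt{L'/n}$.

**Algorithm 2** (unknown $h$)

1. Compute $\tilde\theta$ and $\hat H$ as in Algorithm 1.
2. Form $S_\infty=\hat g_\infty(\tilde\theta)+A\varepsilon\mathbb B$ and, for $t=1,\frac12,\dots,2^{-J}$,
$$S_t=\hat g_t(\tilde\theta)+A\{\varepsilon_N\mathbb B+\varepsilon'K_{\tilde\theta}(t)\}.$$
3. Intersect these sets in order of decreasing $t$, stopping before the intersection becomes empty. Let $\hat g$ be the point of least norm in the intersection.
4. Apply step 3 of Algorithm 1.

Neither algorithm uses $\rho$ or optimizes a subsampling distribution.

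## 4. Theoretical Properties

We give the upper and lower bounds first, and then treat moment conditions, asymptotic normality, and adaptation. The assumptions are as follows.

**(B1)** The spaces $\mathcal X$ and $\mathcal Y$ are Polish and $c$ is a continuous metric. The two samples are i.i.d. and mutually independent. Also $W(P_S,P_T)\le h\in(0,\infty]$, $0\le r\le n_S$, and $0<\delta\le1/8$.

**(B2)** The set $\Theta$ is compact and convex. The loss is measurable in $z$ and twice continuously differentiable in $\theta$. The quantities $|\ell_\theta|$, $\|\psi_\theta\|$, and $\|\nabla^2\ell_\theta\|$ are at most $M$.

**(B3)** The law $P_T$ is *$\mu$-regular*. This means that $\theta^\star+\mu\mathbb B\subset\Theta$, that $R_T(\theta)-R_T(\theta^\star)\ge\mu\|\theta-\theta^\star\|^2$ on $\Theta$, and that $\nabla^2R_T$ is $M$-Lipschitz.

**(B4)** For every $z$, the map $\theta\mapsto\nabla^2\ell_\theta(z)$ is $M$-Lipschitz.

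The loss need not be convex in $\theta$ or continuous in $z$, and the source risk need not have a unique minimizer. Assumption (B3) quantifies the usual requirement of a unique, nondegenerate interior optimum. Assumption (B4) is needed only for the lower bound. Theorem 4.3 replaces the bounds in (B2) by moment conditions.

**Theorem 4.1** *Assume (B1)–(B3). There are constants $C,c_0>0$, depending only on $p,M,\mu$ and the diameter of $\Theta$, with the following property. If $\varepsilon\le c_0$ and $N\le n^2/L$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$
\hat\theta-\theta^\star\in C\big\{\varepsilon_N\mathbb B+\varepsilon H^{-1}K(h/\varepsilon)\big\} \tag{4.1}
$$

*and*

$$
\|\hat\theta-\theta^\star\|\le Ce,\qquad \mathcal E_\rho(\hat\theta;P_T)\le C\,\mathcal R_\rho(P_T)\quad\text{for all }\rho\ge0. \tag{4.2}
$$

One estimator therefore serves all radii. For comparison with earlier rates, note that a source at distance $h$ can displace the mean score by order $w(h)$. Bounds based on parameter distance then contain the term $\min\{\varepsilon,w(h)\}$. Lemma 1 gives $\varepsilon w(h/\varepsilon)\le\min\{2M\varepsilon,w(h)\}$, so our term is never of larger order. Section 5.2 shows that it can be polynomially smaller.

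Write $\|P-P_0\|_1$ for the total mass of $|P-P_0|$.

**Theorem 4.2** *Assume (B1), (B2), and (B4). Let $P_0$ be $\mu$-regular with minimizer $\theta_0$, and suppose that $\Omega=\mathbb E_{P_0}\operatorname{Var}(\psi_{\theta_0}\mid X)\succeq\mu I$. For every $\kappa>0$ there is $c_1>0$, depending only on $p,M,\mu,\kappa$, such that the following holds for all $n\ge L$ and all $n_S,r,h,\rho$. For every procedure with budget $r$, there are a $\mu/4$-regular law $P_T$ and a law $P_S$ with $\|P_T-P_0\|_1\le\kappa$ and $W(P_S,P_T)\le h$ for which*

$$
\Pr\big\{\mathcal E_\rho(\hat\theta;P_T)\ge c_1\mathcal R_\rho(P_0)\big\}>\delta .
$$

The loss and the law $P_0$ in Theorem 4.2 are given in advance. The procedure may know $P_0$, $h$, and $\rho$. The condition on $\Omega$ says that the covariates alone do not determine the score in any direction.

To state the minimax consequence, let $\mathfrak M_\rho(\mathcal C)$ be the infimum, over procedures with budget $r$, of the worst $(1-\delta)$-quantile of $\mathcal E_\rho$. The worst case is over $P_T\in\mathcal C$ and $W(P_S,P_T)\le h$. Let $\mathcal C$ be any class of laws $P_0$ as in Theorem 4.2, and let $\mathcal C^\kappa$ be its $\kappa$-neighborhood in $\|\cdot\|_1$. For small $\kappa$, Lemma 3 shows that all laws in $\mathcal C^\kappa$ are $\mu/4$-regular. In the range of Theorem 4.1, it follows that

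$$
c_1\sup_{P\in\mathcal C}\mathcal R_\rho(P)\ \le\ \mathfrak M_\rho(\mathcal C^\kappa)\ \le\ C\sup_{P\in\mathcal C^\kappa}\mathcal R_\rho(P). \tag{4.3}
$$

In this sense $\mathcal R_\rho$ is the local minimax rate. Uniform subsampling attains it, so optimized sampling probabilities can improve only the constant.

The next theorem uses Assumptions (A2)–(A3) of Wang and Wong (2026) in the following form. We make explicit the convexity of $\Theta$, the interior optimum, and the continuity of the second derivative.

**(M)** The set $\Theta$ is compact and convex. The risk $R_T$ is finite and has a unique minimizer, which is interior, with $H\succ0$. The loss is twice continuously differentiable in $\theta$. Its gradient and Hessian have $P_T$-integrable envelopes and uniformly bounded second moments under $P_T$. Each $\ell_\theta$ is $M$-Lipschitz with respect to $c$.

Under (M) we replace the envelopes by secants. Let $v_i$ be the standard basis, let $a=h^{1/2}n^{1/4}$, and use

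$$
f_i=(\ell_{\theta+av_i}-\ell_\theta)/a \tag{4.4}
$$

in (2.5). If $a>1$ or some $\theta+av_i\notin\Theta$, set every $f_i=0$.

**Theorem 4.3** *Assume (B1) and (M), with $P_T$ fixed and $\nabla^2R_T$ Lipschitz near $\theta^\star$. Let $n\to\infty$, and let $P_S$, $h$, $r\le n^2$, and $\rho\le1$ vary with $n$. Put $e_n=N^{-1/2}+\min(n^{-1/2},h^{1/2}n^{-1/4})$. Algorithm 1 with the secants (4.4) satisfies*

$$
\|\hat\theta-\theta^\star\|=O_p(e_n),\qquad \mathcal E_\rho(\hat\theta;P_T)=O_p(e_n^2+\rho).
$$

*If $\nabla R_Q$ is $M$-Lipschitz for every $Q$ in the Wasserstein ball, then*

$$
\mathcal E_\rho(\hat\theta;P_T)=O_p\big(e_n^2+e_n\sqrt\rho\big). \tag{4.5}
$$

*Without the Lipschitz condition on $\nabla^2R_T$, all three bounds hold with $n^{-1/2}$ in place of $e_n$.*

The condition for (4.5) holds when the moment conditions in (M) hold uniformly over the ball. Section 5.3 shows that the order in (4.5) cannot be improved uniformly.

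**Remark 1** *Theorem 4.3 gives $\mathcal E_\rho=o_p(n^{-1/2})$ whenever $\rho=o(n^{-1/2})$, and (4.5) gives the same whenever $\rho\to0$. The lower bound of order $n^{-1/2}+\rho$ in Theorem 4.4 of Wang and Wong (2026) therefore cannot hold as stated. Their display (A.24) turns a parameter separation of $n^{-1/2}$ into a risk separation of the same order, although the risk is locally quadratic. Their display (A.25) uses the size of $R_Q-R_T$ at one parameter value. The criterion involves its difference between two parameter values, which can be much smaller.*

**Theorem 4.4** *Assume (B1)–(B3), with $P_T$ fixed and $\delta=1/8$. Let $n\to\infty$ with $N=o(n^2)$ and $w(h\sqrt n)=o(\sqrt{n/N})$, where $P_S$ may vary with $n$. Then Algorithm 1 satisfies*

$$
\sqrt{n+r}\,(\hat\theta-\theta^\star)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad \Sigma=\operatorname{Var}_{P_T}(\psi_{\theta^\star}).
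$$

This is the limit in Theorem 4.1 of Wang and Wong (2026), with $n+r$ in place of $n$ and with no consistency premise. To first order, each sampled source point is worth one target point. If $w(t)\lesssim\sqrt t$, it suffices that $h=o(\sqrt n/N)$. If instead $w(h\sqrt n)\sqrt{N/n}\to\infty$, then under its assumptions Theorem 4.2 with $\rho=0$ rules out locally uniform $\sqrt N$-consistency.

**Theorem 4.5** (i) *Assume (B1)–(B3), $\varepsilon\le c_0$, and $N\le n^2/L'$. Let $A$ be sufficiently large in terms of $p,M,\mu$ and the diameter of $\Theta$; the constants $C$ and $c_0$ may also depend on $A$. With probability at least $1-\delta$, Algorithm 2 satisfies $\|\hat\theta-\theta^\star\|\le C\varepsilon$, whatever the source. If*

$$
2^{-J}\le h/\varepsilon'\le1, \tag{4.6}
$$

*then on the same event it satisfies (4.1) and (4.2), with $\varepsilon$ replaced by $\varepsilon'$ and $\varepsilon_N$ unchanged.*

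(ii) *Let $\delta=1/8$. There is a loss satisfying (B2) and (B4), for which every law is $1/2$-regular and $w(t)\le4\sqrt t$, with the following property. Let $J$ be sufficiently large and $n\ge\log J$. For every procedure that does not use $h$, whatever its budget, there are $h$ satisfying (4.6) and laws with $W(P_S,P_T)\le h$ such that*

$$
\Pr\big\{|\hat\theta-\theta^\star|>\sqrt{h\varepsilon'}/5\big\}>1/8 .
$$

When $w(t)\lesssim\sqrt t$, the choice $J=\lceil2\log_2(N/n)\rceil$ gives $\varepsilon'w(2^{-J})\lesssim\varepsilon_N$. Nothing is then lost at the lower end of (4.6). At a fixed confidence level and for large $N/n$, not knowing $h$ multiplies the term $\sqrt{h\varepsilon}$ by order $\{\log\log(N/n)\}^{1/4}$. Part (ii), applied with $J=\lfloor\log_2(N/n)\rfloor$, shows that this factor is necessary for some losses. For Lipschitz scores $\varepsilon'w(h/\varepsilon')\lesssim h$, so adaptation costs only a constant.

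## 5. Analytical Examples

We evaluate the rate for four losses, using the Euclidean metric and $\rho\le1$. Minimax rates refer to (4.3) with $\mathcal C=\{P_0\}$, and constants may depend on $P_0$. Appendix B contains the verifications.

### 5.1 Lipschitz Scores

Suppose that the score is Lipschitz in $z$, uniformly in $\theta$. This holds for logistic regression and for least squares with bounded data. Both sides of (4.3) are then of order

$$
e^2+\rho e,\qquad e\asymp\varepsilon_N+\min(\varepsilon,h).
$$

The parameter rate is the familiar one. The radius enters only after multiplication by the estimation error.

### 5.2 Least Squares with a Power Feature

Let $\ell_\theta(x,y)=(y-\theta x^\beta)^2/2$ on $[0,1]\times[-1,1]$, with $0<\beta<1$. Both sides of (4.3) are of order

$$
e^2+\rho^\beta e,\qquad e\asymp\varepsilon_N+\min(\varepsilon,h^\beta\varepsilon^{1-\beta}).
$$

Take $\beta=1/2$, $h=1/n$, $r\asymp n^{3/2}$, $\rho=0$, and fixed $\delta$. The minimax excess risk is of order $n^{-3/2}$. The target-only rate and the bound based on parameter distance are both of order $n^{-1}$.

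### 5.3 The Worst Lipschitz Loss

If (B2) and (B3) hold and each $\ell_\theta$ is $M$-Lipschitz in $z$, then $w(t)\lesssim\min(1,\sqrt t)$. Theorem 4.1 gives the upper bound

$$
e^2+e\sqrt\rho\quad\text{with}\quad e=\varepsilon_N+\min(\varepsilon,\sqrt{h\varepsilon}). \tag{5.1}
$$

Now let $\theta,x\in[-1,1]$ and $y\in\{-1,1\}$, and consider

$$
\ell_\theta(x,y)=\tfrac12\{y-\theta-F(\theta,x)\}^2,\qquad F(\theta,x)=x\tanh\big(\theta/\sqrt{|x|}\big), \tag{5.2}
$$

with $F(\theta,0)=0$. For a sufficiently large absolute constant $M$, the minimax rate over the $1/8$-regular laws is exactly (5.1). This model satisfies (M), so (4.5) is sharp.

### 5.4 Directions Matter

When $p=1$, we have $\Gamma(t,\rho)\asymp w(t)w(\rho)$ and hence $\mathcal R_\rho\asymp e^2+e\,w(\rho)$. The factorization can fail in higher dimensions. Let $t_k=2^{-k^2}$, $\mathcal X=\{0,t_1,t_2,\dots\}$, and $\mathcal Y=\{-1,1\}^2$. Put $\phi(0)=0$. Let $\phi(t_k)$ equal $(\sqrt{t_k},0)$ for odd $k$ and $(0,\sqrt{t_k})$ for even $k$. For $\ell_\theta=\|\theta-y-\phi(x)\|^2/2$,

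$$
\Gamma(t_{k+1},t_k)=o\{w(t_{k+1})w(t_k)\}.
$$

The error caused by the source lies in a direction that the later drift can barely exploit. This is why the general rate is stated through the sets $K(t)$ and not only their radii.

## 6. Concluding Remarks

The local minimax rate of robust transfer under a subsampling budget is determined by the score displacement sets at two scales. The scale $h/\varepsilon$ governs what the source can contribute, and the scale $\rho$ governs the cost of the remaining error. One Newton step with a split score attains the rate, and no sequential choice of source labels improves its order.

The results have limits. The upper bounds assume that $r$ is at most of order $n^2$, and we have not optimized the dependence on $p$. The envelopes and the ellipsoid in Section 2.3 may be hard to compute for a general loss, although the secant version needs only $p+1$ loss evaluations per sampled source point. Exact constants, and the subsampling distribution that optimizes them, remain open.

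## Appendix A. Technical Proofs

### A.1 Notations and Lemmas

Constants $C$ and $c_1$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the quantities named in the theorem being proved. Regularity implies $2\mu I\preceq H\preceq MI$.

**Lemma 1 (Displacement sets)** *Assume (B2).*

(i) *For $0<t\le t'<\infty$, $K_\theta(t)\subset K_\theta(t')\subset(t'/t)K_\theta(t)$. For all $t$, $K_\theta(t)\subset2M\mathbb B$ and $K_\theta(t)\subset K_{\theta'}(t)+2M\|\theta-\theta'\|\mathbb B$.*

(ii) *The envelope $f_i$ is $(s_i/t)$-Lipschitz, and $0\le f_i-\varphi_i\le s_i$.*

(iii) *If $|v_i^\top x|\le s_i$ for all $i$, then $x\in pK_\theta(t)$.*

(iv) *Under (B3), $\mathcal E_\rho(\theta^\star+u;P_T)\le M\|u\|^2/2+2\max_{b\in K(\rho)}u^\top b$.*

*Proof.* Part (i) holds for the generators and passes to their closed convex hulls.

For $t>0$ and any vector $v$, definition (2.2) gives

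$$
\big|v^\top\{\psi_\theta(z)-\psi_\theta(z')\}\big|\le\{1+c(z,z')/t\}\max_{a\in K_\theta(t)}v^\top a. \tag{A.1}
$$

Hence each term in the supremum (2.4) is at most $\varphi_i(z)+s_i$. The choice $z'=z$ gives $f_i\ge\varphi_i$. A finite-valued supremum of $(s_i/t)$-Lipschitz functions is $(s_i/t)$-Lipschitz. This proves (ii).

Let $a_i$ be the semiaxes of $E$. Then $s_i\le\sqrt p\,a_i$, so the box in (iii) lies in $pE\subset pK_\theta(t)$.

For (iv), Taylor's theorem and $P_T\psi_{\theta^\star}=0$ give

$$
R_Q(\theta^\star+u)-R_Q(\theta^\star)\le u^\top(Q-P_T)\psi_{\theta^\star}+M\|u\|^2/2 .
$$

If $\rho>0$, integrate (A.1) with $t=\rho$ over a coupling of $Q$ and $P_T$, and take the infimum over couplings. If $\rho=0$, then $Q=P_T$. □

**Lemma 2 (Newton step)** *Assume (B2) and (B3). Suppose that $\|\theta-\theta^\star\|$, $\|\hat H-H\|$, and the norm of $\xi=\hat g-\nabla R_T(\theta)$ are $O(\varepsilon)$. For sufficiently small $\varepsilon$, the point $\theta-\hat H^{-1}\hat g$ is defined, lies in $\Theta$, and equals $\theta^\star-H^{-1}\xi+O(\varepsilon^2)$.*

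*Proof.* We have $\nabla R_T(\theta)=H(\theta-\theta^\star)+O(\varepsilon^2)$, so $\hat g=O(\varepsilon)$. Also $\hat H^{-1}=H^{-1}+O(\varepsilon)$. Thus $\hat H^{-1}\hat g=\theta-\theta^\star+H^{-1}\xi+O(\varepsilon^2)$. The resulting point is within $O(\varepsilon)$ of $\theta^\star$, so it lies in $\theta^\star+\mu\mathbb B$. □

**Lemma 3 (Stability)** *Assume (B2). Let $P_0$ be $\mu$-regular with minimizer $\theta_0$, and write $\psi=\psi_{\theta_0}$. There is $\kappa_0=\kappa_0(M,\mu)>0$ with the following property. If $\|P-P_0\|_1\le\kappa_0$ and $\nabla^2R_P$ is $M$-Lipschitz, then $P$ is $\mu/4$-regular and $H_P=\nabla^2R_P(\theta_0)\succeq\mu I$. Its minimizer $\theta_0+u_P$ satisfies*

$$
\|P\psi\|/M\le\|u_P\|\le2\|P\psi\|/\mu,\qquad u_P=-H_P^{-1}P\psi+O(\|P\psi\|^2).
$$

*Proof.* Put $b_0=\min\{\mu,\mu/(2M)\}$, and choose $\kappa_0$ so that $M\kappa_0\le\min(\mu/2,\mu b_0/8)$. Taylor's theorem for $R_P-R_{P_0}$ gives

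$$
R_P(\theta_0+u)-R_P(\theta_0)\ge\tfrac34\mu\|u\|^2-\|P\psi\|\,\|u\|,\qquad \|P\psi\|\le M\kappa_0 .
$$

Any minimizer therefore has $\|u_P\|\le2\|P\psi\|/\mu\le b_0/4$. In particular, $\Theta$ contains the ball of radius $\mu/4$ around it.

Since $H_P\succeq\frac32\mu I$, the Hessian of $R_P$ is at least $\mu I$ on $\theta_0+b_0\mathbb B$. This gives quadratic growth with constant $\mu/2$ on that ball. Outside the ball, the display is at least $\mu\|u\|^2/2\ge\mu\|u-u_P\|^2/4$. Thus $P$ is $\mu/4$-regular. The remaining claims follow by expanding $\nabla R_P(\theta_0+u_P)=0$ around $\theta_0$. □

**Lemma 4 (Two-point reduction)** *Consider two source-target pairs with targets $P$ and $P'$. Suppose that $\mathcal E_\rho(\theta;P)+\mathcal E_\rho(\theta;P')\ge2x$ for every $\theta$. Suppose also that the laws of everything a procedure sees have Kullback–Leibler divergence at most $L/4$. Then, under one of the two pairs, the procedure has robust excess risk at least $x$ with probability greater than $\delta$.*

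*Proof.* The Bretagnolle–Huber inequality states that $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12\exp\{-\mathrm{KL}(\mathbb P'\|\mathbb P)\}$ for every event $B$ (Tsybakov, 2009, Chapter 2). Take $B=\{\mathcal E_\rho(\hat\theta;P)\ge x\}$. On $B^c$ we have $\mathcal E_\rho(\hat\theta;P')\ge x$. Finally, $\delta^{1/4}/2>2\delta$ for $\delta\le1/8$. □

### A.2 Proof of Theorem 4.1

*The pilot.* Let $\zeta=\sup_\theta\|(\hat P_T-P_T)\psi_\theta\|$. The scores are bounded and Lipschitz in $\theta$, so Dudley's entropy bound gives $\mathbb E\zeta\le C/\sqrt n$. The bounded differences inequality gives $\zeta\le C\varepsilon$ with probability at least $1-\delta/2$. Both tools are in Boucheron et al. (2013).

An empirical minimizer $\bar\theta$ satisfies

$$
\mu\|\bar\theta-\theta^\star\|^2\le(P_T-\hat P_T)(\ell_{\bar\theta}-\ell_{\theta^\star})\le\zeta\|\bar\theta-\theta^\star\|.
$$

Hence $\|\tilde\theta-\theta^\star\|\le\zeta/\mu+n^{-1/2}$. On the event above, $\tilde\theta$ lies in the deterministic set $\mathcal G=\Theta_n\cap(\theta^\star+C\varepsilon\mathbb B)$. A volume comparison gives $|\mathcal G|\le(1+2C\sqrt L)^p$, so $\log|\mathcal G|=O(L)$.

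*The gradient.* Put $\bar P=(nP_T+rP_S)/N$. Rearranging (2.5) gives

$$
\hat g_t(\theta)-\nabla R_T(\theta)=(\hat P_N-\bar P)\psi_\theta+\sum_{i=1}^pv_i\chi_i, \tag{A.2}
$$

where

$$
\chi_i=(\hat P_N-\bar P)(f_i-\varphi_i)-(\hat P_T-P_T)(f_i-\varphi_i)+(\bar P-P_T)f_i .
$$

The pooled observations are independent, and $f_i-\varphi_i$ takes values in $[0,s_i]$. The last term of $\chi_i$ is at most $hs_i/t$ in absolute value, and it is zero when $t=\infty$.

Take $t=h/\varepsilon$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$, for all $\theta\in\mathcal G$ and all $i$,

$$
\|(\hat P_N-\bar P)\psi_\theta\|\le C\varepsilon_N,\qquad |\chi_i|\le C\varepsilon s_i,\qquad \|(\hat P_T-P_T)\nabla^2\ell_\theta\|\le C\varepsilon . \tag{A.3}
$$

On the intersection of the two events, Lemma 1(iii) and then Lemma 1(i) give

$$
\hat g-\nabla R_T(\tilde\theta)\in C\{\varepsilon_N\mathbb B+\varepsilon K_{\tilde\theta}(t)\}\subset C\{(\varepsilon_N+\varepsilon^2)\mathbb B+\varepsilon K(t)\}.
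$$

*The update.* By (A.3) and (B3), $\|\hat H-H\|\le C\varepsilon$. The condition $N\le n^2/L$ means that $\varepsilon^2\le\varepsilon_N$. Lemma 2 now yields (4.1). For $u=\hat\theta-\theta^\star$, it follows that

$$
\|u\|\le Ce,\qquad \max_{b\in K(\rho)}u^\top b\le C\{\varepsilon_Nw(\rho)+\varepsilon\Gamma(t,\rho)\}.
$$

Lemma 1(iv) gives (4.2). □

### A.3 Proof of Theorem 4.2

We may assume $\kappa\le\kappa_0$. In this proof, $\psi,H,K,w,\Gamma$ refer to $P_0$ and $\theta_0$, and $t=h/\varepsilon$. Assumption (B4) is used only to ensure that the target laws constructed below have $M$-Lipschitz risk Hessians.

Fix generators

$$
d_j=m_j\{\psi(z_j)-\psi(z_j')\},\qquad j=1,2,
$$

of $K(t)$ and $K(\rho)$, respectively. Here $m_1=\min\{1,t/c(z_1,z_1')\}$ and $m_2=\min\{1,\rho/c(z_2,z_2')\}$. No constant below depends on the choice of generators.

*Step 1: adding atoms without moving the minimizer.* Let $U$ put mass $1/4$ on each of $z_1,z_1',z_2,z_2'$, counted with multiplicity. Let $\Sigma_0=P_0\psi\psi^\top\succeq\Omega$, and define

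$$
\nu=U-(1+a^\top\psi)P_0,\qquad a=\Sigma_0^{-1}U\psi .
$$

This signed measure has total mass zero, $\nu\psi=0$, and $\|\nu\|_1\le2+M^2/\mu$. Choose a constant $\alpha_1>0$ so small that, for $0\le\alpha\le\alpha_1$, the law $P=P_0+\alpha\nu$ satisfies

$$
P\ge\alpha U+P_0/2,\qquad \|P-P_0\|_1\le\kappa/2 .
$$

By Lemma 3, $P$ is $\mu/4$-regular with minimizer $\theta_0$. Its Hessian there is $H_\alpha=H+\alpha\,\nu\nabla^2\ell_{\theta_0}$.

The change in the Hessian could cancel the cross term, so we choose $\alpha$ to prevent this. The function $q(\alpha)=d_2^\top\operatorname{adj}(H_\alpha)d_1$ is a polynomial of degree at most $p-1$. By equivalence of norms on such polynomials, $|q(0)|\le C\max_{[\alpha_1/2,\alpha_1]}|q|$. Also $\mu^p\le\det H_\alpha\le M^p$. We can therefore fix $\alpha\in[\alpha_1/2,\alpha_1]$ with

$$
|d_2^\top H_\alpha^{-1}d_1|\ge c_1|d_2^\top H^{-1}d_1|. \tag{A.4}
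$$

*Step 2: separation in robust risk.* Let $P'$ be a law with $\|P'-P\|_1\le\kappa/2$ and mass at least $\alpha/8$ at each of $z_2$ and $z_2'$. Denote its minimizer by $\theta_1=\theta_0+u$. We claim that, for all $\theta\in\Theta$,

$$
\mathcal E_\rho(\theta;P)+\mathcal E_\rho(\theta;P')\ge c_1\big\{\|P'\psi\|^2+|d_2^\top H_\alpha^{-1}P'\psi|\big\}. \tag{A.5}
$$

Adding $\pm(\alpha/8)m_2(\delta_{z_2}-\delta_{z_2'})$ to either law produces a probability law within distance $\rho$ of it. Put $G(\theta)=m_2\{\ell_\theta(z_2)-\ell_\theta(z_2')\}$. Choosing the less favorable sign gives

$$
\mathcal E_\rho(\theta;P)\ge\frac\mu4\|\theta-\theta_0\|^2+\frac\alpha8|G(\theta)-G(\theta_0)|.
$$

The same inequality holds for $P'$, with $\theta_1$ in place of $\theta_0$. By the triangle inequality and Taylor's theorem, the sum of the two is at least

$$
\frac\mu8\|u\|^2+\frac\alpha8\big(|d_2^\top u|-M\|u\|^2\big)_+\ \ge\ c_1\big(\|u\|^2+|d_2^\top u|\big).
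$$

Lemma 3 gives $\|P'\psi\|\le M\|u\|$ and $|d_2^\top H_\alpha^{-1}P'\psi|\le|d_2^\top u|+C\|u\|^2$. This proves (A.5).

*Step 3: a shift that the source cannot reveal.* Let $\eta=\gamma\varepsilon$ for a small constant $\gamma\le1$, and put

$$
P'=P+\eta m_1(\delta_{z_1}-\delta_{z_1'}).
$$

For small $\gamma$, this law meets the conditions of Step 2. Also $W(P,P')\le\eta t\le h$ and $P'\psi=\eta d_1$.

Compare the targets $P$ and $P'$, both with source $P$. Only the target sample has a different law under the two pairs. Since $P$ has mass at least $\alpha/4$ at $z_1$ and at $z_1'$, the divergence is at most

$$
n\chi^2(P'\|P)\le8n\eta^2/\alpha\le L/4
$$

for small $\gamma$. By (A.4) and (A.5), Lemma 4 applies with

$$
x=c_1\big\{\varepsilon^2\|d_1\|^2+\varepsilon|d_2^\top H^{-1}d_1|\big\}. \tag{A.6}
$$

*Step 4: a change that only labels reveal.* Let $v$ be a unit vector with $d_2^\top v=\|d_2\|$. Put

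$$
g=(\Omega^{-1}H_\alpha v)^\top\{\psi-\mathbb E_{P_0}(\psi\mid X)\},\qquad P'=P+\eta\,gP_0,\qquad \eta=\gamma\varepsilon_N .
$$

Then $|g|\le2M^2/\mu$ and $P'\psi=\eta H_\alpha v$. Because $P\ge\alpha U+P_0/2$, the conditions of Step 2 hold for small $\gamma$, and $|dP'/dP-1|\le C\eta$.

The laws $P$ and $P'$ have the same covariate marginal, since $\mathbb E_{P_0}(g\mid X)=0$. Hence $dP'/dP$ is also the conditional likelihood ratio of the label. The conditional divergence is therefore at most $C\eta^2$ at almost every covariate value.

Compare $P_S=P_T=P$ with $P_S=P_T=P'$, and apply the chain rule for divergence. The source covariates and the randomization have the same law under both pairs. Given these and the earlier observations, each requested index is determined. A repeated request contributes nothing. Each new label and each target point contributes at most $C\eta^2$. The total is at most $CN\eta^2\le L/4$ for small $\gamma$. By (A.5), Lemma 4 applies with

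$$
x=c_1\big\{\varepsilon_N^2+\varepsilon_N\|d_2\|\big\}. \tag{A.7}
$$

*Step 5: choice of generators.* The maxima defining $w$ and $\Gamma$ equal the corresponding suprema over generators. Suitable choices in (A.6) and (A.7) therefore give lower bounds of each of the orders

$$
\varepsilon^2w(t)^2,\qquad \varepsilon\Gamma(t,\rho),\qquad \varepsilon_N^2+\varepsilon_Nw(\rho).
$$

The largest of these is at least $\mathcal R_\rho(P_0)/5$. □

### A.4 Proof of Theorem 4.3

Continuity, compactness, and the integrable envelopes give uniform laws of large numbers for the loss and its Hessian. The empirical minimizer $\bar\theta$ is therefore consistent. With probability tending to one, it satisfies

$$
0=\hat P_T\psi_{\theta^\star}+\{H+o_p(1)\}(\bar\theta-\theta^\star).
$$

Hence $\tilde\theta-\theta^\star=O_p(n^{-1/2})$. For fixed $D$, at most $(1+2D)^p$ points of $\Theta_n$ lie within $D/\sqrt n$ of $\theta^\star$. By a union bound, it suffices to analyze the update from deterministic points $\theta=\theta^\star+O(n^{-1/2})$.

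Suppose first that the secants are used. Then $f_i$ is $(2M/a)$-Lipschitz. Taylor's formula and Minkowski's integral inequality give

$$
\|f_i-\varphi_i\|_{L^2(P_T)}\le Ca,\qquad \|f_i\|_{L^2(P_T)}\le C .
$$

Couple each sampled source point, independently, with a draw from $P_T$ at expected cost at most $2h$. Replacing the source points by these draws changes $\hat P_Nf_i$ by at most $4Mh/a$ in $L^1$. After the replacement, the pooled sample is i.i.d. from $P_T$. Therefore

$$
\mathbb E\|\hat g-\nabla R_T(\theta)\|\le C\big(N^{-1/2}+h/a+a/\sqrt n\big)\le Ce_n,
$$

because $h/a=a/\sqrt n=h^{1/2}n^{-1/4}$ and $a\le1$.

If the secants are not used, then $a$ is bounded away from zero, since $\theta^\star$ is interior. In that case $e_n\asymp n^{-1/2}$ and $\hat g=\hat P_T\psi_\theta$, so the same bound holds.

The second moment bound gives $\hat H-\nabla^2R_T(\theta)=O_p(n^{-1/2})$. If $\nabla^2R_T$ is Lipschitz near $\theta^\star$, the calculation in Lemma 2 gives $\hat\theta-\theta^\star=O_p(e_n+n^{-1})=O_p(e_n)$. If it is only continuous, the remainder is $o_p(n^{-1/2})$ and the error is $O_p(n^{-1/2})$.

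For $Q$ in the ball, $G=R_Q-R_T$ satisfies $|G|\le M\rho$ on $\Theta$. Hence $\mathcal E_\rho(\theta^\star+u;P_T)\le C\|u\|^2+2M\rho$.

Suppose now that $\nabla R_Q$ is $M$-Lipschitz, and choose $\tau>0$ with $\theta^\star+\tau\mathbb B\subset\Theta$. Taylor's theorem along the direction of $\nabla G(\theta^\star)$ gives Landau's inequality

$$
\|\nabla G(\theta^\star)\|\le2M\rho/s+Cs,\qquad 0<s\le\tau. \tag{A.8}
$$

For $\rho>0$, take $s=\tau\sqrt\rho$; the case $\rho=0$ is already covered. Since $\nabla R_Q(\theta^\star)=\nabla G(\theta^\star)$, we obtain $\mathcal E_\rho(\theta^\star+u;P_T)\le C(\sqrt\rho\,\|u\|+\|u\|^2)$. This proves (4.5). □

### A.5 Proof of Theorem 4.4

As in Section A.4, it suffices to prove a common linear expansion for all deterministic starting points $\theta=\theta^\star+O(n^{-1/2})$.

Here $t=h/\varepsilon\le h\sqrt n$. Lemma 1(i) gives $s_i\le w(h\sqrt n)+O(n^{-1/2})$. In (A.2) we therefore have $\chi_i=O_p(s_i/\sqrt n)=o_p(N^{-1/2})$. Also $(\hat P_N-\bar P)(\psi_\theta-\psi_{\theta^\star})=O_p\{(nN)^{-1/2}\}$. The remainder in Lemma 2 is $O_p(n^{-1})=o_p(N^{-1/2})$. Thus

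$$
\hat\theta-\theta^\star=-H^{-1}(\hat P_N-\bar P)\psi_{\theta^\star}+o_p(N^{-1/2}).
$$

By (A.1), some coupling of $P_S$ and $P_T$ satisfies

$$
\mathbb E\|\psi_{\theta^\star}(Z)-\psi_{\theta^\star}(Z')\|\le w(t)(1+2\varepsilon)\to0 .
$$

The score is bounded, so $\operatorname{Var}_{P_S}(\psi_{\theta^\star})\to\Sigma$. The Lindeberg–Feller theorem completes the proof. □

### A.6 Proof of Theorem 4.5

*Part (i).* Repeat the argument of Section A.2. The first and third bounds in (A.3) do not involve $t$ and are unchanged. A union bound over the grid shows that the two centered terms of $\chi_i$ are at most $C\varepsilon's_i$ for every grid value $t$. If $t\ge h/\varepsilon'$, the bias term is at most $\varepsilon's_i$.

For large $A$, it follows that with probability at least $1-\delta$ the vector $\nabla R_T(\tilde\theta)$ belongs to $S_\infty$ and to every $S_t$ with $t\ge h/\varepsilon'$. The intersection in Algorithm 2 then includes all of these sets, so $\hat g$ belongs to each of them.

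Membership in $S_\infty$ gives $\|\hat g-\nabla R_T(\tilde\theta)\|\le2A\varepsilon$, and Lemma 2 proves the first claim. Under (4.6), some grid value lies in $[h/\varepsilon',2h/\varepsilon']$. By Lemma 1(i),

$$
\hat g-\nabla R_T(\tilde\theta)\in C\{(\varepsilon_N+\varepsilon\varepsilon')\mathbb B+\varepsilon'K(h/\varepsilon')\}.
$$

The condition $N\le n^2/L'$ gives $\varepsilon\varepsilon'\le\varepsilon_N$. Lemmas 2 and 1(iv) finish the proof as before.

*Part (ii).* Let $\mathcal X$ be a single point and $\mathcal Y=\{-1,1\}^{\mathbb N}$. Put $c(z,z')=4^{-j}$, where $j\ge1$ is the first index at which $z$ and $z'$ differ. Let

$$
\phi(z)=\sum_{j\ge1}2^{-j}z_j,\qquad \ell_\theta=(\theta-\phi)^2/2,\qquad \Theta=[-2,2].
$$

Every law $P$ is $1/2$-regular with minimizer $P\phi$. Since $|\phi(z)-\phi(z')|\le4\sqrt{c(z,z')}$, we have $w(t)\le4\sqrt t$.

Let $P_0$ be the law of independent fair signs, and use it as the source throughout. Put $J_0=\lfloor J/4\rfloor$ and $\eta=\{\log J_0/(2n)\}^{1/2}\le1$. For large $J$ we have $\varepsilon'/2\le\eta\le\varepsilon'$. For $1\le j\le J_0$, let $dP_j=(1+\eta z_j)\,dP_0$. Its minimizer is $\eta2^{-j}$. Changing only the $j$th sign shows that $W(P_j,P_0)\le h_j:=\varepsilon'4^{-j}$, and $h_j$ satisfies (4.6).

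Suppose that some procedure violates the conclusion, and let $B=\{|\hat\theta|\le\varepsilon'2^{-J/2}/5\}$. Taking target $P_0$ and $h=\varepsilon'2^{-J}$ gives $\Pr_0(B)\ge7/8$. Under target $P_j$, with probability at least $7/8$,

$$
\hat\theta\ge\eta2^{-j}-\varepsilon'2^{-j}/5\ge0.3\,\varepsilon'2^{-j}.
$$

Hence $\Pr_j(B)\le1/8$ for every $j\le J_0$. The source has the same law in all cases. The total variation distance between $P_0^{\otimes n}$ and $J_0^{-1}\sum_jP_j^{\otimes n}$ is therefore at least $3/4$.

The likelihood ratios of the $P_j^{\otimes n}$ are independent under $P_0^{\otimes n}$. The $\chi^2$ divergence of the mixture thus equals

$$
\{(1+\eta^2)^n-1\}/J_0\le J_0^{-1/2}.
$$

The total variation distance is then at most $J_0^{-1/4}/2$, a contradiction. □

## Appendix B. Justification of the Examples

*Section 5.1.* A bounded Lipschitz score gives $K_\theta(t)\subset C\min(1,t)\mathbb B$ for all $\theta$. Since $\Omega\succ0$, the generators of $K_{\theta_0}(1)$ span $\mathbb R^p$. This set therefore contains a ball around the origin. Lemma 1(i) gives $K_{\theta_0}(t)\supset c_1\min(1,t)\mathbb B$. Substituting both inclusions into (4.3) gives the stated rate.

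*Section 5.2.* The score is bounded and $\beta$-Hölder in $z$, so $w(t)\lesssim\min(1,t^\beta)$. For $t\le1$,

$$
\psi_\theta(t,y)-\psi_\theta(0,y)=-yt^\beta+\theta t^{2\beta}.
$$

For one of $y=\pm1$, this has absolute value at least $t^\beta$. Hence $w(t)\asymp\min(1,t^\beta)$ at every $\theta$. Since $p=1$, the stated rate follows.

*Section 5.3.* Apply (A.8) to $G(\theta)=\ell_\theta(z)-\ell_\theta(z')$, with $c(z,z')$ in place of $\rho$. Together with boundedness, this gives

$$
\|\psi_{\theta^\star}(z)-\psi_{\theta^\star}(z')\|\le C\min\{1,\sqrt{c(z,z')}\}.
$$

Hence $w(t)\le C\min(1,\sqrt t)$, and (5.1) is an upper bound.

For the loss (5.2), put $s=\theta/\sqrt{|x|}$. Then $\partial_xF=\tanh s-(s/2)\tanh's$ is bounded, and $|\partial_\theta^kF|\le C|x|^{1-k/2}$ for $k\le3$. Thus (B2) holds and the loss is Lipschitz in $z$. Write

$$
\ell_\theta=\tfrac12(y-\theta)^2+\tfrac12F^2-(y-\theta)F .
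$$

The first two terms have bounded third derivatives in $\theta$. The last term is odd in $x$, and its third derivative is $O(|x|^{-1/2})$. Assumption (B4) fails, so we check directly the one consequence of it that Section A.3 uses.

Let $P_0$ have $x=0$ and a fair sign $y$. It is $1/2$-regular, with $\theta_0=0$, $\Omega=1$, and

$$
\psi(x,y)=-y\{1+\operatorname{sign}(x)\sqrt{|x|}\}.
$$

Put $\bar t=\min(1,h/\varepsilon)$. Use the pairs $(\pm\bar t,1)$ and $(\pm\rho,1)$; if $\rho=0$, take $(\pm1,1)$ as the second pair. Then $|d_1|\ge\sqrt{\bar t}$ and $|d_2|\ge\sqrt\rho$.

The laws in Steps 1 and 4 are symmetric in $x$, so the odd term vanishes from their risks. In Step 3 it contributes $O(\varepsilon/\sqrt{\bar t})$ to the third derivative of the risk, which is bounded if $\bar t\ge\varepsilon^2$. If $\bar t<\varepsilon^2$, then $\varepsilon\sqrt{\bar t}\le\varepsilon^2\le\varepsilon_N$, and Step 4 alone suffices. All the required risk Hessians are therefore $M$-Lipschitz for an absolute constant $M$. Bounds (A.6) and (A.7) give the order (5.1).

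*Section 5.4.* Consider the generators of $K(t_k)$. Those from pairs with different labels have norm $O(t_k)$. For a pair with the same label and covariates $x'<x=t_j$, the distance is at least $t_j/2$.

If $j<k$, the generator has norm at most $4t_k/\sqrt{t_{k-1}}=o(\sqrt{t_k})$. If $j>k$, its norm is at most $2\sqrt{t_{k+1}}=o(\sqrt{t_k})$. If $j=k$, it equals $\pm\phi(t_k)+o(\sqrt{t_k})$.

Thus $w(t_k)\sim\sqrt{t_k}$, and $K(t_k)$ lies within $o(\sqrt{t_k})$ of one coordinate axis. The axes alternate with $k$, and $H=I$. This proves the claim. □
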